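# THE WORST-CASE NUMBER OF IMPROVING MOVES IN CUBE SPLITTING

Claude

*Autonomous unpublished manuscript*

Suppose that real-valued measurements on a regular grid are aggregated into $m$ equal cubes. The cube splitting (CUSP) algorithm of Müller and Song searches for an edge by adding or deleting one cube at a time, as long as a weighted difference of means increases in absolute value. We ask how many moves such a search can make when the data and the order of the improving moves are arbitrary. The answer is polynomial in $m$, with an exponent that depends on parity. The longest search has length of order $m^{8/3}$ for odd $m$, and of order between $m^{7/3}$ and $m^{7/3}\log m$ for even $m$. The order drops to $m^2$ if the estimated jump keeps its sign. It follows that CUSP stops after $O(m^{7/3}\log m)$ moves for every image in every dimension $d$, where $m$ is the finest resolution. For $d\ge2$ the exponent $7/3$ is attained by moves which CUSP admits, taken in an unfavorable order; no matching lower bound is claimed when the best move is always taken. The results also give the worst case of Hartigan's clustering method for two clusters on the line.

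*AMS Subject Classification:* Primary 62H35; Secondary 62H30, 68W40.

*Key words and phrases:* Change curve, edge estimation, Hartigan's method, image segmentation, local search, strongly polynomial algorithm.

**1. Introduction.** This article deals with the cost of the edge estimator proposed by Müller and Song (1994). Their algorithm replaces a search through roughly $2^m$ unions of cubes by a sequence of local improvements, and they recommend it for its speed. However, a cube which has been added may later be deleted and added again, because every move changes the two fitted means. The increase of the criterion by itself only shows that no union is visited twice, which leads back to the bound $2^m$. We show that the search is polynomial for all data, and we find the exact exponents for an unrestricted order of moves.

The criterion is a between-group sum of squares. It can be maximized over all unions of cubes by sorting (Fisher (1958)), whereas maximization over connected regions is NP-hard (Asano, Chen, Katoh and Tokuyama (2001)). Improving it by single transfers is the method of Hartigan (1975) for two clusters on the line; see also Telgarsky and Vattani (2010). The closest work is that of Manthey and van Rhijn (2024). They show that Hartigan's method can make $2^{\Omega(m)}$ moves on $m$ points of the line when there are about $m/2$ clusters, and they bound its expected running time for randomly perturbed data. With two clusters in unbounded dimension it can also require exponentially many moves (Manthey, Morawietz, van Rhijn and Sommer (2024)). For Lloyd's method with two clusters on the line, Dasgupta (2003) gave a linear bound. There the clusters are intervals after each iteration, which is not so for single transfers. We know of no published polynomial worst-case bound for the present case.

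The setting is as follows. Measurements $y_1,\dots,y_n$ are made on regular pixels in $[0,1]^d$, and their mean is thought to take one value on a plateau set and another value on its complement. A candidate plateau set $A$ is judged by $|T_n(A)|$, where

$$T_n(A)=[\lambda(A)\lambda(A^c)]^{1/2}\,(\bar y_{A^c}-\bar y_A). \tag{1}$$

Here $\lambda$ is Lebesgue measure and $\bar y_A$ is the average of the measurements in $A$. The last factor in (1) estimates the jump. Our results are deterministic, and the $y_i$ may be any real numbers.

The main result is stated in Section 2 and applied to CUSP in Section 3. Section 4 constructs the slow examples, and the upper bounds are proved in Section 5.

**2. Length of an Ascent.** Divide $[0,1]^d$ into $m$ cubes with equally many pixels. Let $z_i$ be the average over cube $i$ minus the overall average, so that $\sum z_i=0$. We call $z_i$ the *value* and $w_i=|z_i|$ the *weight* of the cube. For a union $A$ of $a=|A|$ cubes, $0<a<m$, we have

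$$T_n(A)=-\frac{S}{\sqrt{a(m-a)}},\qquad S=S(A)=\sum_{i\in A}z_i. \tag{2}$$

A *move* adds or deletes one cube. An *ascent* is a sequence of moves along which $t=|T_n(A)|$ strictly increases. Since $mt^2$ is the between-group sum of squares of the $z_i$, the ascents are exactly the sequences of transfers that Hartigan's method can make. A move which changes the sign of $S$ is a *reversal*, and all other moves are *plain*.

Let $L(m)$ be the greatest length of an ascent, over all data and all starting sets. Let $L_0(m)$ be the greatest length of an ascent without reversals.

THEOREM 1. *There are absolute constants $c,C>0$ such that, for all sufficiently large $m$,*

(a) $\ cm^{8/3}\le L(m)\le Cm^{8/3}$ *if $m$ is odd;*

(b) $\ cm^{7/3}\le L(m)\le Cm^{7/3}\log m$ *if $m$ is even;*

(c) $\ cm^2\le L_0(m)\le Cm^2$.

The proofs require some notation. By dropping the first move we may assume $t>0$. Define the *imbalance* of $A$ as $x=\lfloor m/2\rfloor-\min(a,m-a)$, and let $\omega=0$ or $1$ according as $m$ is even or odd. Then $|S|=t\rho_x$, where

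$$\rho_x=\tfrac12\sqrt{m^2-(2x+\omega)^2},\qquad \sqrt{m-1}\le\rho_x\le m/2 .$$

Put $\delta_0=0$ and, for $k\ge1$,

$$\delta_k=\rho_{k-1}-\rho_k=\frac{2k-1+\omega}{\rho_{k-1}+\rho_k}.$$

The denominators decrease with $k$ and are at most $m$. Hence

$$\delta_k\ge\frac{2k-1}{m},\qquad \delta_{k+1}-\delta_k\ge\frac2m\qquad(k\ge1). \tag{3}$$

A move between imbalances $k-1$ and $k$ is said to be on *rung* $k$. It is *inward* if the imbalance falls and *outward* if it rises. For odd $m$ there are also *central* moves between the sizes $(m\pm1)/2$, which we place on rung $0$.

A plain move of a cube of weight $w$ changes $|S|$ by $\pm w$. We call it *raising* if $|S|$ increases, and *lowering* otherwise. In an ascent, plain inward and central moves must be raising. With primes denoting quantities after the move, we obtain

$$(t'-t)\rho'=w-t\delta_k\qquad\text{(plain inward or central)}, \tag{4}$$

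$$(t'-t)\rho'=t\delta_k\pm w\qquad\text{(plain outward; $+$ if raising)}, \tag{5}$$

$$t\rho+t'\rho'=w,\quad\text{so that}\quad t<\frac{w}{\rho+\rho'}<t'\qquad\text{(reversal)}. \tag{6}$$

By (6), *each cube makes at most one reversal on each rung.*

The source of the parity effect can now be described. After a reversal, the moves of other cubes which would have lowered $|S|$ raise it. For odd $m$, cubes of negligible weight can then make of the order of $m$ central moves. For even $m$, (3) and (4) prevent such cubes from moving inward.

**3. The Cost of the CUSP Algorithm.** The algorithm works at resolutions $m_1,\dots,m_r=m$, with $m_{j+1}=2^dm_j$. Two cubes are neighbors if they share a face. At the first level it selects the best single cube, and then adds the best neighboring cube as long as $|T_n|$ increases. Each later level starts from the set found at the preceding one. Two kinds of move are then *admissible*:

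(i) adding a cube which has a neighbor in the current set;

(ii) deleting a cube which has a neighbor outside the set, provided that the remaining set is nonempty and has no isolated cube.

A level ends when no admissible move strictly increases $|T_n|$. Müller and Song describe the refinement both as alternating rounds of deletions and additions and, formally, as a choice of the best admissible move. By a *run* we mean an execution in which any admissible improving move may be chosen at levels $2,\dots,r$. This covers both descriptions.

THEOREM 2. (a) *For all $d\ge1$, all $m\ge2$ and all data, every run makes at most $Cm^{7/3}\log m$ moves, where $C$ is an absolute constant. A run without reversals makes at most $Cm^2$ moves.*

(b) *Let $d\ge2$, $m_1=\ell^d$ and $m=m_2=2^dm_1$. There is $c_d>0$ such that, for all sufficiently large $\ell$, some image has a run with at least $c_dm^{7/3}$ moves.*

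Part (a) follows from Theorem 1. Indeed, the first level makes at most $m_1$ moves, while $m_2,\dots,m_r$ are even and grow geometrically. Part (b) is proved in Section 4.

By (2), the best addition or deletion uses the largest or the smallest value among the cubes admissible for it. A move affects admissibility only within two steps of the moved cube. Keeping the admissible values in balanced search trees therefore implements the best-move version in $O(n+m^{7/3}\log^2m)$ arithmetic operations for fixed $d$, whatever the range of the data.

There is a simple test for the quadratic case. By (6), a reversal requires $w>2t\sqrt{m-1}$, and $w/\sqrt{m-1}$ is the value of $|T_n|$ on the single cube. Thus no reversal occurs at a level whose starting value of $|T_n|$ is at least half that of its best single cube.

The images in (b) are artificial, and the slow runs do not always choose the best move. We have not determined the exact exponent under the best-move rule, nor whether the logarithm in Theorem 1(b) is needed.

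**4. Slow Examples.** The construction uses rescaled copies of one collection of cubes, a device familiar from Vattani (2011) and Manthey and van Rhijn (2024). In this section $m$ is large, $\varepsilon>0$ is a small absolute constant, and $R\le\varepsilon m$ is a large integer. Constants in $O(\cdot)$ do not depend on $\varepsilon$.

We keep $|A|=\lceil m/2\rceil+x$ with $0\le x\le4R$, so that additions are outward and deletions inward. Since $-d^2\rho_x/dx^2=m^2/(4\rho_x^3)$,

$$\delta_{k+1}-\delta_k\le 3/m,\qquad \delta_k\le3k/m\qquad(1\le k\le m/10). \tag{7}$$

Fix $t_*>0$, and put $u=t_*/m$ and $b=5Ru$. A *ladder* consists of $26R$ cubes with values $\pm2ju$, $1\le j\le13R$. Cubes with values $\pm b$ are called *fuel*. For $t_*\le t\le2t_*$, (3) and (7) give

$$t\delta_k<b\ \ (k\le R/2),\qquad t\delta_k>b\ \ (k\ge3R),\qquad t\delta_k<5b\ \ (k\le4R). \tag{8}$$

Since $|S|\ge t_*m/3$, a move of weight at most $26Ru$ is plain. It multiplies $t$ by $1+O(R/m^2)$.

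Suppose that $A$ contains the ladder, that $x\le4R-2$, that $t=\tau\in[t_*,2t_*]$, and that $S$ has sign $s$. For $1\le k\le x$ choose a ladder cube $i_k$ with sign $-s$ and weight in $[\tau\delta_{k+1},\tau\delta_{k+2})$. These intervals are disjoint, have length at least $2u$, and lie in $(0,26Ru]$. So the cubes exist and are distinct. A *sweep* deletes $i_x,\dots,i_1$, adds two fuel cubes of sign $s$, and adds $i_1,\dots,i_x$ again.

LEMMA 4.1. *A sweep is an ascent. It increases the imbalance by $2$ and $|S|$ by $2b$, and it multiplies $t$ by $1+O(R/m^2)$.*

PROOF. Cube $i_k$ leaves on rung $k$ and returns on rung $k+2$. As long as $\tau\le t<\tau(1+1/(6R))$, its weight satisfies

$$0<w-t\delta_k=O(\tau/m),\qquad 0<t\delta_{k+2}-w=O(\tau/m),$$

by (3) and (7). By (4) and (5), both moves increase $t$, by a factor $1+O(m^{-2})$. The fuel moves are raising and outward, so they increase $t$ too. The total factor is $1+O(R/m^2)$, which is less than $1+1/(6R)$ for small $\varepsilon$. The condition on $t$ therefore persists by induction. ∎

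PROOF OF THE LOWER BOUND IN THEOREM 1(c). Take $R=\lfloor\varepsilon m\rfloor$ and start with $x=R$, $S>0$ and $t=t_*$. Make a sweep and then delete two cubes of value $-5b$; these deletions increase $t$ by (8). Do this $R$ times, keeping the ladder and using four new cubes each time. The total growth of $t$ is $\exp O(R^2/m^2)<2$, so the estimates apply throughout.

This gives at least $2R^2$ moves, made by $30R\le m/4$ cubes. Distribute the other cubes so that the starting set $A_0$ has the required size. Finally, choose the values of one unmoved cube in $A_0$ and one outside it so that $S(A_0)$ is as required and $\sum z_i=0$. ∎

Longer ascents result from using one cube for many reversals.

LEMMA 4.2. *Let $0<\beta\le1/4$ and $R=\lfloor\varepsilon m^{2/3}\rfloor$. Let $\Sigma_0>0$, and let $x_0\in[3R,3.1R]$ be an integer. For large $m$ one can prescribe the values and initial memberships of at most $\beta m$ cubes so that the following holds. Whenever $|A_0|=\lceil m/2\rceil+x_0$ and $S(A_0)=\Sigma_0$, some ascent from $A_0$ moves only these cubes and has length at least $c_\beta m^{7/3}$. For odd $m$ the length can be made at least $c_\beta m^{8/3}$. Here $c_\beta>0$ depends only on $\beta$.*

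PROOF. We first describe a *cycle*. It starts with $x=x_0$ and $S=\Sigma>0$, with the ladder in $A$ and the fuel outside. Introduce outside $A$ a *switch* cube of value $-(2\Sigma-5b)$. A *round* starts from $S=s\Sigma$, $s=\pm1$, and has three steps.

1. Make a sweep.
2. Add seven fuel cubes of sign $-s$. These moves are on rungs $k\ge3R$, so they increase $t$ by (5) and (8). Now $S=s(\Sigma-5b)$.
3. Add the switch if $s=1$, and delete it if $s=-1$. Now $S=-s\Sigma$. This move has $(t'-t)\rho'=5b\pm t\delta_k$, which is positive by (8).

A round has at least $6R$ moves and multiplies $t$ by $1+O(R/m^2)$. Make $2\lfloor R/40\rfloor$ rounds. They add $\nu=18\lfloor R/40\rfloor\le0.45R$ fuel cubes, half of each sign. At the end $S>0$, the switch is outside, and $x=x_0+\nu$.

The cycle ends by recovering the fuel.

4. Delete $x_0$ negative ladder cubes, as at the start of a sweep. Now $x=\nu$.
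5. Delete the $\nu/2$ negative fuel cubes.
6. Add a new cube, with value chosen from (6) to give a reversal with $t'/t=1+m^{-2}$.
7. Delete the $\nu/2$ positive fuel cubes. Now $x=1$.
8. Add the $x_0$ ladder cubes again.
9. Delete another new cube, chosen to give a reversal as in step 6.

The moves in steps 5 and 7 are raising and lie on rungs $k\le R/2$, so they increase $t$ by (4) and (8). Those in step 8 are raising and outward, since $S<0$. We are back at $x=x_0$ and $S>0$, with ladder and fuel in their original positions. The cycle has used up three cubes and has multiplied $t$ by $1+O(R^2/m^2)$.

A *stage* starts at $t=t_*$ and consists of $R$ cycles. It multiplies $t$ by $\exp O(R^3/m^2)$, which is less than $2$ for small $\varepsilon$. By induction on the moves, all the estimates above apply throughout the stage. A stage involves at most $30R$ cubes.

Make $\lfloor\beta m/(60R)\rfloor$ stages, each with new cubes and with $t_*$ equal to the current $t$. The values of all these cubes are determined successively from $\Sigma_0$. The number of rounds is of order $mR\asymp m^{5/3}$, so the number of moves is at least of order $m^{7/3}$.

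For odd $m$, also put $\lfloor\beta m/4\rfloor$ cubes of value $-\eta$ in $A_0$, and equally many of value $\eta$ outside. Every round visits imbalance $0$, and the signs $s$ of successive rounds alternate, starting with $s=1$. At each such visit, alternately delete a cube of value $-s\eta$ and add one of value $s\eta$, until all of them have moved. These central moves are raising and hence increase $t$. They alter the later values of $S$ by at most $m\eta$. For sufficiently small $\eta>0$, the finitely many other moves therefore still increase $t$. Each round now has length of order $m$. ∎

The lower bounds in Theorem 1(a) and (b) follow by taking $\beta=1/4$ and completing the data with two adjusted unmoved cubes, as before.

PROOF OF THEOREM 2(b). Index the big cubes by $(j_1,\dots,j_d)\in\{1,\dots,\ell\}^d$. Take those with $3\mid j_1$ or $j_2=1$. They form a connected set of volume $1/3+o(1)$. Adjoin big cubes with $j_1\equiv1\pmod3$, $j_1>1$, until the resulting connected set $E$ contains $m/2-x_0$ small cubes for some $x_0\in[3R,3R+2^d)$. Here $R$ is as in Lemma 4.2.

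Give the big cubes average $0$ in $E$ and average $1$ outside. Since $\lambda(E)<1/2$, the cubes of $E$ have the larger weight, and the first level starts in $E$. By (2), adding a further cube of $E$ increases $t$ and is better than adding a cube outside $E$. Once $E$ is reached, an addition lowers $|S|$ and does not lower $\rho$. So the first level returns $E$.

Pair each big cube satisfying $3\mid j_1$ and $j_2\ne1$ with its neighbor of first index $j_1-1$. This gives at least $m_1/4$ disjoint pairs, each with one member in $E$ and one outside. Apply Lemma 4.2 with $A_0=E^c$ and $\beta=2^{-d-2}$. Place each prescribed small cube in a pair of its own, on the required side of the common face and touching that face. Adjust another small cube in the same big cube so that the big average is unchanged.

Since $|T_n(A)|=|T_n(A^c)|$, taking complements gives an ascent from $E$. Each moving cube has an unmoved neighbor in $E$ and another in $E^c$. As $d\ge2$, each unmoved cube has an unmoved neighbor within its own big cube. Hence no isolated cube arises, and all the moves are admissible. ∎

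**5. Proof of the Upper Bounds.** Fix an ascent, and assume that $m$ is large. All implied constants are absolute. We need three lemmas.

LEMMA 5.1. *Consider consecutive moves during which the imbalance stays in an interval of length $D$. Suppose that all plain inward moves are made by cubes from a set $\mathcal N$ of size $N$.*

(a) *If there is no reversal, there are at most $D(N+D)$ inward moves.*

(b) *If the imbalance stays positive, there are at most $D(N+D+F)$ plain inward moves, where $F$ is the total number of reversals and raising outward moves.*

PROOF. In case (a), call a cube *ready* if moving it would add to $S$ a nonzero quantity with the sign of $S$. In case (b), call it ready if it lies in the larger of $A$ and $A^c$. In both cases its status changes only when it moves. For a rung $c\ge1$ which is used, put

$$V=\#\{i\in\mathcal N:\ i\text{ is ready},\ w_i>t\delta_c\}-(x-c)_+ .$$

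Then $-D\le V\le N$, and the growth of $t$ cannot increase $V$. Consider a plain move on rung $k$.

If it is inward and $k\ge c$, then by (4) the moved cube is counted before the move and not after it. So $V$ does not increase, and it falls by at least one if $k=c$. An inward or central move with $k<c$ makes no cube ready and leaves $(x-c)_+$ unchanged.

If the move is outward and $k>c$, the increase of $(x-c)_+$ offsets any increase of the count. If it is outward and lowering with $k\le c$, then $w<t\delta_c$ by (5), so the cube is not counted. In case (a), a raising move makes no cube ready.

Only the $F$ exceptional moves of case (b) remain, and each increases $V$ by at most one. The bounds follow by summing over the at most $D$ rungs. ∎

We shall use two simple observations. First, the numbers of outward and inward moves differ by at most $D$. Second, in the absence of reversals, two raising moves of one cube are separated by a lowering move of that cube, which is outward. Together with Lemma 5.1(a) for $N=D=m$, these prove the upper bound in Theorem 1(c).

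Call a plain move *large* if $t'\ge(1+m^{-2})t$, and *small* otherwise. The next proof uses the fact that a weight matters only during $O(\log m)$ doublings of $t$. Arguments of this kind occur in strongly polynomial analyses of ratio problems; compare Radzik (1992).

LEMMA 5.2. *There are $O(m^{7/3}\log m)$ large moves.*

PROOF. Let *epoch* $j$ consist of the moves with $2^j\le t'<2^{j+1}$. Call a cube *live* in this epoch if $2^j/(4m)\le w\le2^{j+1}m$. Each cube is live in $O(\log m)$ epochs.

Every move has $w\le t\rho+t'\rho'\le mt'$. A reversal has $w>t'$. A plain inward move has $w=t'\delta_k+(t'-t)\rho>t'/m$. A large central move has $w=(t'-t)\rho_0\ge t'/(4m)$. Thus moves of these three kinds are made by live cubes.

Consider an epoch with $N$ live cubes, over which the imbalance changes by $G$. The imbalance cannot fall more than $N$ below an earlier value in the epoch. Indeed, by the first time it has fallen by $v$, the part which was smaller has gained at least $v$ different cubes through inward moves.

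If $N=0$, the epoch has at most $G$ large moves. If $N\ge1$, divide it into *stretches*, starting a new one whenever the imbalance has risen by $N$ since the start of the current one. Within a stretch the imbalance stays in an interval of length $2N$. If there are $q$ stretches, then $G\ge(q-1)N-N$, that is, $qN\le G+2N$.

The values of $G$ over all epochs sum to at most $m$, and those of $N$ sum to $O(m\log m)$. It therefore suffices to prove that

$$\text{a stretch contains }O(Nm^{4/3})\text{ large moves.} \tag{9}$$

Omit the first move of the stretch. During the rest, $t$ grows by a factor less than $2$, so there are $O(m^2)$ large moves. This proves (9) if $N\ge m^{2/3}$. For $N<m^{2/3}$ we establish the bound $O(N^3)$, which implies (9).

By (6), the stretch has at most $N(2N+1)$ reversals. Remove the first and the last reversal of each cube. This leaves at most $2N+1$ pieces. It is enough to show that a piece with $f$ reversals has $O(N^2+Nf)$ large moves.

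If $f=0$, Lemma 5.1(a) gives $O(N^2)$ inward moves, and hence $O(N^2)$ outward moves. Large central moves are raising and are made by live cubes, so they outnumber the outward moves by at most $N$.

If $f>0$, the piece lies between two reversals of the same cube. Let $x_-$ and $x_+$ be the least and greatest imbalance in the stretch. By (6), the factor by which $t$ grows during the piece is at most

$$\min\{2,\ \rho_{x_-}/\rho_{x_+}\}. \tag{10}$$

If $x_-\le2N$, then $x_+\le4N$, and (10) is $1+O(N^2/m^2)$. There are then $O(N^2)$ large moves.

Suppose that $x_->2N$. A raising outward move on rung $k$ increases $\log t$ by at least

$$\log\frac{\rho_{k-1}}{\rho_k}=\int_{k-1}^k\psi(x)\,dx,\qquad \psi(x)=\frac{2(2x+\omega)}{m^2-(2x+\omega)^2}.$$

If $m-2x_--\omega\ge8N$, then $\psi$ varies by a factor of at most $4$ on $[x_-,x_+]$. The second bound in (10) then allows at most $8N$ such moves. Otherwise $\psi\ge1/(12N)$ on this interval, and the first bound allows at most $12N$. So Lemma 5.1(b) applies with $F\le f+12N$. As there are no central moves, the piece has $O(N^2+Nf)$ moves altogether. ∎

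For integers $1\le h,K\le m$, consider the *band* of rungs $h\le k<2h$. Call a block of consecutive moves *$K$-rich* if it has, in this band, $2K$ plain inward moves with distinct (cube, rung) pairs, and also $2K$ plain outward moves with distinct pairs.

LEMMA 5.3. *For a fixed band, any family of disjoint $K$-rich blocks has at most $6m^3/K^2$ members.*

PROOF. List with multiplicity the at most $mh$ *critical values* $w_i/\delta_k$, $h\le k<2h$, in increasing order. Cut $(0,\infty)$ at every $K$th one and at the largest. This produces at most $2mh/K$ bounded open windows, each containing fewer than $K$ critical values. Bisect each window. By (4), no plain inward move of the band starts at or above the largest critical value.

Disjoint blocks traverse intervals of $t$ with disjoint interiors. Thus at most $4mh/K$ of these intervals have a cut point or midpoint in their interior. Every other rich block lies in one closed half of a window $(\alpha,\gamma)$.

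In the lower half, at least $K$ of the block's inward moves have critical value outside the window. By (4) these critical values exceed $t$, so they are at least $\gamma$. By (3), each of these moves has

$$t'-t\ \ge\ \frac{\delta_k(\gamma-t)}{\rho'}\ \ge\ \frac{2h}{m^2}\cdot\frac{\gamma-\alpha}{2}. \tag{11}$$

In the upper half, at least $K$ of its outward moves have critical value outside the window. Each of them is either raising or, by (5), has critical value at most $\alpha$. In both cases $t'-t\ge\delta_k(t-\alpha)/\rho'$, and the last bound in (11) holds again.

Consequently a half window holds at most $m^2/(2hK)$ blocks. The total is at most

$$\frac{4mh}{K}\Bigl(1+\frac{m^2}{2hK}\Bigr)\le\frac{6m^3}{K^2}.\qquad∎$$

To complete the proof of Theorem 1, cut the ascent into *excursions* at the states of imbalance $0$. A central move is an excursion by itself, and the first and last excursions may be incomplete. Declare each excursion which is incomplete or contains a reversal to be a *segment*. The maximal strings of consecutive remaining excursions are segments too.

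Take $h=\lceil m^{2/3}\rceil$. By (6), there are at most $2hm$ reversals on rungs below $2h$. A complete excursion which has a reversal, but none on those rungs, crosses every rung of $[h,2h)$ in both directions by plain moves. It is therefore $\lfloor h/2\rfloor$-rich. By Lemma 5.3, the number of segments is

$$P=O(hm+m^3/h^2)=O(m^{5/3}). \tag{12}$$

Call a move *fresh* if it is plain and is the first move of its cube in its segment. We claim that

$$\text{the number of moves which are not fresh is }O(m^{7/3}\log m). \tag{13}$$

For this we pair consecutive moves of one cube, as is customary in the analysis of flip algorithms (see Etscheid and Röglin (2017)). There are at most $m^2$ reversals. In view of Lemma 5.2, it suffices to count the pairs of consecutive moves of a cube, within one segment, in which both moves are small.

A small move has $(t'-t)\rho'<t/(2m)$. By (3) and (5), a small outward move is lowering. By (4) and (5), the ratio $w/t$ of a small move on rung $k$ lies in

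$$\Bigl(\delta_k-\frac1{2m},\ \delta_k\Bigr)\ \text{ if the move is outward},\qquad \Bigl(\delta_k,\ \delta_k+\frac1{2m}\Bigr)\ \text{ otherwise}.$$

By (3), these fewer than $m$ intervals are disjoint subsets of $(0,\infty)$.

Exactly one move of such a pair is outward. In a segment without reversals, this is because one move is raising and the other lowering. In a single excursion, it is because one move leaves the smaller part and the other enters it. Thus $w/t$ lies in different intervals at the two moves. Since $w/t$ decreases along the ascent, this happens fewer than $m$ times for each cube. This proves (13).

Each segment has at most $m$ fresh moves. Hence (12) and (13) give $L(m)=O(m^{8/3})$, which is the upper bound in (a).

Finally let $m$ be even. There are no central moves, so $O(\log m)$ bands $[2^j,2^{j+1})$ cover all the rungs. The incomplete segments contain at most $2m$ fresh moves. For any other segment and a fixed band, let $p$ and $q$ be the numbers of fresh inward and fresh outward moves, and let $v$ be the number of moves which are not fresh. The segment crosses each rung equally often in both directions. Hence $|p-q|\le v$, and

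$$p+q\le2\min(p,q)+v .$$

Fresh moves of a segment are made by distinct cubes, so a segment with $\min(p,q)\ge2K$ is $K$-rich. Lemma 5.3 and (12) yield

$$\sum_{\text{segments}}\min(p,q)\ \le\ P+2\sum_{K=1}^{m}\min\Bigl(P,\frac{6m^3}{K^2}\Bigr)=O\bigl(P+\sqrt{Pm^3}\,\bigr)=O(m^{7/3}).$$

Summing over the bands and using (13), we obtain $L(m)=O(m^{7/3}\log m)$, which is the upper bound in (b). ∎

## REFERENCES

ASANO, T., CHEN, D. Z., KATOH, N. and TOKUYAMA, T. (2001). Efficient algorithms for optimization-based image segmentation. *Internat. J. Comput. Geom. Appl.* **11**, 145–166.

DASGUPTA, S. (2003). How fast is $k$-means? In: *Learning Theory and Kernel Machines*, 735. Springer-Verlag, Berlin.

ETSCHEID, M. and RÖGLIN, H. (2017). Smoothed analysis of local search for the maximum-cut problem. *ACM Trans. Algorithms* **13**, Article 25.

FISHER, W. D. (1958). On grouping for maximum homogeneity. *J. Amer. Statist. Assoc.* **53**, 789–798.

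HARTIGAN, J. A. (1975). *Clustering Algorithms.* Wiley, New York.

MANTHEY, B., MORAWIETZ, N., VAN RHIJN, J. and SOMMER, F. (2024). Complexity of local search for Euclidean clustering problems. arXiv:2312.14916.

MANTHEY, B. and VAN RHIJN, J. (2024). Worst-case and smoothed analysis of the Hartigan–Wong method for $k$-means clustering. In: *Proc. STACS 2024.* arXiv:2309.10368.

MÜLLER, H. G. and SONG, K.-S. (1994). Cube splitting in multidimensional edge estimation. In: *Change-point Problems. IMS Lecture Notes – Monograph Series* **23**.

RADZIK, T. (1992). Newton's method for fractional combinatorial optimization. In: *Proc. 33rd IEEE Symposium on Foundations of Computer Science*, 659–669.

TELGARSKY, M. and VATTANI, A. (2010). Hartigan's method: $k$-means clustering without Voronoi. In: *Proc. AISTATS 2010*, 820–827.

VATTANI, A. (2011). $k$-means requires exponentially many iterations even in the plane. *Discrete Comput. Geom.* **45**, 596–616.
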